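\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\nm}[1]{\|#1\|}

\begin{document}
\title{Self-adaptive ADMM with an optimal $O(1/k^2)$ KKT residual\\ for semi-strongly convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study ADMM with an adaptive penalty $\beta_k$ when one block of the objective is strongly convex. Tang and Toh proved that a weighted average of the iterates has objective error and primal infeasibility $O(1/\Gamma_k)$, where $\Gamma_k=\beta_1+\dots+\beta_k$. For every slowly varying penalty sequence and every dual step-length in $[1,\frac{1+\sqrt5}{2})$, we prove this rate for the last iterate, and we bound its full KKT residual by $O((1+\beta_k)/\Gamma_k)$. The latter bound is sharp for each such sequence prescribed in advance. A self-adaptive rule that raises and then lowers the penalty reaches KKT residual $O(1/k^2)$ within $k$ iterations. This improves the $O(1/k)$ residual rate known for accelerated variants of ADMM. No penalty rule has a better order, and no prescribed nondecreasing penalty has the same order. The rule converges linearly under dual quadratic growth, and a variant does not need the strong convexity modulus.
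\end{abstract}

\noindent{\bf keywords:} Adaptive ADMM, Semi-strongly convex, KKT residual, Nonergodic convergence rate

\section{Introduction}
\subsection{Adaptive ADMM}
This paper concerns the convex program
\begin{equation}\label{prob}
\min\{f(y)+g(z)\mid By+Cz=b\},
\end{equation}
with $B\in\R^{m\times n_1}$, $C\in\R^{m\times n_2}$ and closed proper convex functions $f$ and $g$. The problem is assumed to be semi-strongly convex: $g$ is strongly convex with modulus $\sigma_g>0$. Neither function has to be smooth.

The speed of the alternating direction method of multipliers (ADMM) on \eqref{prob} depends heavily on its penalty parameter. Tang and Toh \cite{TT} proposed IADMM, in which each new penalty is selected freely from an interval around the current one. They proved an ergodic rate $O(1/\Gamma_k)$, $\Gamma_k=\sum_{i\le k}\beta_i$, for the objective error and the primal infeasibility. They also proved convergence of the iterates, and linear convergence when $\nabla g$ is Lipschitz, $C$ has full row rank and the penalties are bounded. Linearly growing penalties give $\Gamma_k$ of order $k^2$. As pointed out in \cite{TT}, the dual infeasibility need not share this accelerated rate, although a practical stopping test involves it. We determine how the whole KKT residual depends on the penalties, and use the answer to accelerate it.

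\subsection{Convergence analysis}
Acceleration by growing step parameters is due to Chambolle and Pock \cite{CP} and, for ADMM, to Xu \cite{Xu}. Methods with additional momentum or averaging steps have nonergodic $O(1/k^2)$ rates for the objective error and the primal infeasibility \cite{TZ,ST}. The known rates for the KKT residual are slower. On general convex problems, ADMM has worst-case residual of order $k^{-1/2}$, even after averaging \cite{CSYZZ}. Halpern-type modifications achieve $O(1/k)$ \cite{Kim,SYZZ}, which is minimax optimal in the oracle model of \cite{CSYZZ}. With one strongly convex block, $O(1/k)$ residual bounds are known for unit step-length and a sufficiently small fixed penalty \cite{DY,ZAK}; see \cite{LH} for recent sharp objective bounds under a similar restriction. We know of no earlier KKT residual bound of order $k^{-p}$, $p>1$, for ADMM under our assumptions.

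Our main theorem (Theorem~\ref{main}) shows that, however the penalties are selected from a suitable interval, every iterate satisfies
\[
\text{objective error},\ \text{primal infeasibility}=O\Big(\frac1{\Gamma_k}\Big),\qquad
\text{dual infeasibility}=O\Big(\frac{\beta_k}{\Gamma_k}\Big).
\]
It covers all step-lengths $\gamma\in[1,\frac{1+\sqrt5}2)$ and a proximal term in the $z$-block. Theorem~\ref{lower} gives a matching lower bound on the KKT residual for every prescribed penalty sequence. In particular, increasing schedules such as the one in \cite{Xu} cannot guarantee a last-iterate residual of smaller order than $1/k$.

Our hypotheses are more restrictive than those of the ergodic theorem in \cite{TT} in two respects. The interval is a subinterval of theirs, and the $y$-subproblem has no proximal term. The second restriction is also made in their linear convergence theorem and in their experiments.

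\subsection{Rising and falling penalties}
The bounds above call for a large $\Gamma_k$ and a small $\beta_k$. We obtain both by raising the penalty linearly and then lowering it linearly. With adaptively chosen cycle lengths, ADMM reaches KKT residual $\varepsilon$ in $O(\varepsilon^{-1/2})$ iterations (Theorem~\ref{opt}), without momentum, anchoring or averaging. Under dual quadratic growth the same rule converges linearly, with square-root dependence on a condition number that it does not need to know (Theorem~\ref{linear}). We also remove the need to know $\sigma_g$ (Theorem~\ref{free}).

The idea of following a phase that reduces a function value by a phase that reduces a gradient comes from accelerated gradient methods \cite{KF,NGGD,LPR}. The composite method of \cite{LPR}, applied to the dual of \eqref{prob}, also yields an $O(1/k^2)$ residual. That method uses momentum and evaluates $\nabla g^*$ in place of the ADMM subproblem. Here the rate comes from the penalty alone.

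\subsection{Organization of the paper}
Section~\ref{sec-alg} states the algorithm. Section~\ref{sec-conv} proves the main theorem and the lower bounds. Section~\ref{sec-str} analyses the penalty strategies, and Section~\ref{sec-conc} concludes. The lemmas are proved in the appendix.

\section{Self-adaptive ADMM}\label{sec-alg}
\subsection{Preliminaries}
For $x=(y,z)$, write
\[
\F(x)=f(y)+g(z),\qquad \A x=By+Cz,\qquad \cL(x,\lambda)=\F(x)+\ip{\lambda}{\A x-b}.
\]
The KKT residual is
\[
\Res(x,\lambda)=\max\big\{\nm{\A x-b},\ \dist(0,\partial f(y)+B^\top\lambda),\ \dist(0,\partial g(z)+C^\top\lambda)\big\}.
\]
We assume that it vanishes at some point $(x^*,\lambda^*)$, and set $\F^*=\F(x^*)$. The component $z^*$ is unique, and $\lambda^*$ may be any element of the dual solution set $\Lambda^*$. Fix a matrix $Q\succeq0$ with $M:=C^\top C+Q\ne0$, and put
\[
\nm{z}_M^2=\ip{z}{Mz},\qquad \sigma=\frac{\sigma_g}{\lambda_{\max}(M)},\qquad \Omega=\max\{\nm B,\nm M^{1/2}\}.
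\]
Thus $g$ is $\sigma$-strongly convex with respect to $\nm\cdot_M$. The step-length $\gamma\in[1,\frac{1+\sqrt5}{2})$ is fixed, and
\[
\theta=\gamma-1,\qquad\delta=1+\gamma-\gamma^2>0.
\]
The letter $K$ denotes a positive constant that depends only on $\gamma$ and may change between occurrences.

\subsection{Algorithm statement}
Algorithm~\ref{alg1} uses a constant $c\in(0,\frac1{10}]$ that depends only on $\gamma$. It is fixed in Section~\ref{sec-rate}. As in \cite{TT}, the $y$-subproblems are assumed to have solutions.

\begin{algorithm}[h]
\caption{IADMM with a symmetric interval}\label{alg1}
\begin{algorithmic}
\STATE {\bf Initialization}: Choose $z^0$, $\lambda^0$ and $\beta_1>0$.
\FOR{$k=1,2,\dots$}
\STATE 1. $y^k\in\arg\min_y\{f(y)+\ip{\lambda^{k-1}}{By}+\frac{\beta_k}2\nm{By+Cz^{k-1}-b}^2\}$
\STATE 2. $z^k=\arg\min_z\{g(z)+\ip{\lambda^{k-1}}{Cz}+\frac{\beta_k}2\nm{By^k+Cz-b}^2+\frac{\beta_k}2\nm{z-z^{k-1}}_Q^2\}$
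\STATE 3. $\lambda^k=\lambda^{k-1}+\gamma\beta_k(By^k+Cz^k-b)$
\STATE 4. Choose any $\beta_{k+1}$ with $|\beta_{k+1}-\beta_k|\le c\min\{\beta_k,\sigma\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Up to an index shift, Steps 1--3 are those of \cite{TT} with $P_k=0$. The choice in Step 4 may depend on all previous iterates, and the penalties may be unbounded or oscillate forever. Step 4 implies $\beta_{k+1}\ge0.9\beta_k$ and $\beta_{k+1}^2\le\beta_k^2+\sigma\beta_k/2$. Hence it is admissible in \cite{TT}, except that we need no positive lower bound on the penalties.

We use the quantities
\begin{gather*}
r_k=\A x^k-b,\qquad d_k=C(z^k-z^{k-1}),\qquad w_k=\lambda^{k-1}+\beta_kr_k,\qquad u_k=w_k-\beta_kd_k,\\
\rho_k^2=\nm{r_k}^2+\nm{z^k-z^{k-1}}_M^2,\qquad D_k^2=\nm{\lambda^k-\lambda^*}^2+\beta_{k+1}^2\nm{z^k-z^*}_M^2 .
\end{gather*}
The optimality conditions of Steps 1 and 2 read
\begin{equation}\label{optc}
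-B^\top u_k\in\partial f(y^k),\qquad \xi^k:=-C^\top u_k-\beta_kM(z^k-z^{k-1})\in\partial g(z^k).
\end{equation}
Therefore $\partial f(y^k)+B^\top\lambda^k$ contains $\beta_kB^\top(\theta r_k+d_k)$, and $\partial g(z^k)+C^\top\lambda^k$ contains $\beta_k(\theta C^\top r_k-Q(z^k-z^{k-1}))$. So the computable number $\rho_k$ controls the residual:
\begin{equation}\label{res}
\Res_k:=\Res(x^k,\lambda^k)\le\max\{1,2\Omega\beta_k\}\,\rho_k .
\end{equation}

\section{Convergence rate analysis}\label{sec-conv}
\subsection{Useful lemmas}
A standard lifting reduces the analysis to $Q=0$. Add a free variable $t$ with zero cost to the $y$-block, and add the constraint $Q^{1/2}z-t=0$ with multiplier $\nu$, where $\nu^0=0$. Apply Steps 1--3 without a proximal term to the new problem. Step 1 gives $t^k=Q^{1/2}z^{k-1}+\nu^{k-1}/\beta_k$, so the new terms in Step 2 equal $\frac{\beta_k}2\nm{z-z^{k-1}}_Q^2$ up to a constant. The iterates $y^k,z^k,\lambda^k,\xi^k$ are thus unchanged. The optimal value of $\nu$ is $0$, and $M$, $\sigma$, $D_0$ and $\cL(x^k,\lambda^*)$ are also unchanged. The quantities $\rho_k$, $D_k$, $\nm{w_k-\lambda^*}$ and $\nm{u_k-\lambda^*}$ can only increase. Consequently, \emph{bounds on these quantities in terms of $D_0$ that are proved for $Q=0$ hold for all $Q$}.

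We assume $Q=0$ in this subsection, in the proofs of Section~\ref{sec-rate} and in the appendix. Then $\rho_k^2=\nm{r_k}^2+\nm{d_k}^2$ and $\xi^k=-C^\top w_k$.

The first lemma is a form of the classical energy estimate \cite{Glo}, extended to variable penalties in \cite[Lemma 3.1]{TT}.

\begin{lem}\label{fejer}
Run Steps 1--3 with $\beta_{k+1}\le2\beta_k$ for all $k$. Then, for $k\ge1$,
\[
D_k+\beta_k\rho_k+\nm{w_k-\lambda^*}+\nm{u_k-\lambda^*}\le KD_{k-1}.
\]
If also $\beta_{k+1}^2\le\beta_k^2+2\sigma\beta_k$ for all $k$, the left side is at most $KD_0$.
\end{lem}

To treat an unknown modulus later, we let a number $\alpha>0$ play the role of $\sigma$. In the next two lemmas, Steps 1--3 are run for $N$ iterations, and for $2\le k\le N$ we assume
\begin{align}
|\beta_k-\beta_{k-1}|&\le c\min\{\beta_{k-1},\alpha\},\label{slow}\\
\ip{\xi^k-\xi^{k-1}}{z^k-z^{k-1}}&\ge\alpha\nm{z^k-z^{k-1}}_M^2.\label{secant}
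\end{align}
Algorithm~\ref{alg1} satisfies both conditions with $\alpha=\sigma$. For $k\ge2$, define
\begin{gather*}
s_k=r_k-r_{k-1},\qquad v_k=s_k-d_k=B(y^k-y^{k-1}),\qquad e_k=v_k+d_{k-1},\\
Z_k=\nm{s_k}^2+\nm{e_k}^2+\nm{d_k}^2 .
\end{gather*}
Note that $\nm{v_k}^2+\nm{d_{k-1}}^2\le KZ_k$.

For $\gamma=1$ and a fixed penalty, $\rho_k$ is nonincreasing \cite{HY}; a version for decreasing penalties is in \cite{BM}. The key lemma gives a substitute that allows $\gamma>1$ and penalties moving in both directions.

\begin{lem}\label{mono}
There are $c_1\in(0,\frac1{10}]$ and $K_1\ge1$, depending only on $\gamma$, with the following property. If $c\le c_1$, there are numbers $V_k$ such that
\begin{align}
K_1^{-1}(\nm{r_k}^2+Z_k)\le V_k&\le K_1(\nm{r_k}^2+Z_k),&&2\le k\le N,\label{Veq}\\
V_k-V_{k-1}&\le-\frac{\alpha}{K_1(\alpha+\beta_k)}Z_k,&&3\le k\le N.\label{Vdec}
\end{align}
\end{lem}

The decrease in \eqref{Vdec} does not include $\nm{r_k}^2$. This term is supplied by the Lagrangian gap
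\[
G_k:=\F^*-\cL(x^k,w_k),
\]
which may have either sign.

\begin{lem}\label{gap}
After enlarging $K_1$ if necessary, we have for $k\le N$
\begin{align}
-\tfrac12(\beta_k+\beta_k^2/\sigma)\rho_k^2\le G_k&\le-\ip{w_k-\lambda^*}{r_k},&&k\ge1,\label{G1}\\
2\gamma\beta_kG_k+\gamma(2-\gamma)\beta_k^2\nm{r_k}^2&\le\nm{\lambda^{k-1}-\lambda^*}^2-\nm{\lambda^k-\lambda^*}^2,&&k\ge1,\label{G2}\\
G_k-G_{k-1}&\le-\beta_k\nm{r_k}^2+K_1\beta_kZ_k,&&k\ge2.\label{G3}
\end{align}
\end{lem}

\subsection{Nonergodic convergence rate}\label{sec-rate}
From now on, let $K_0=6K_1^3$ and $c=\min\{c_1,1/(4K_0)\}$.

\begin{theo}\label{main}
Let $\gamma\in[1,\frac{1+\sqrt5}2)$ and $Q\succeq0$. Put $\Gamma_k=\sum_{i=1}^k\beta_i$ and $\Delta=(1+\beta_1/\sigma)D_0$. For every run of Algorithm~\ref{alg1} and every $k\ge1$,
\begin{gather*}
\nm{\A x^k-b}\le\rho_k\le\frac{K\Delta}{\Gamma_k},\qquad
\Res_k\le\frac{K(1+\Omega\beta_k)\Delta}{\Gamma_k},\\
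0\le\cL(x^k,\lambda^*)-\F^*\le\frac{K\Delta^2}{\Gamma_k},\qquad
|\F(x^k)-\F^*|\le\frac{K\Delta(\Delta+\nm{\lambda^*})}{\Gamma_k}.
\end{gather*}
\end{theo}

We derive the theorem from the following proposition. Its energy function is modelled on the classical potential $t^2\nm{\nabla h}^2+2t(h-h^*)+\nm{\lambda-\lambda^*}^2$ for the gradient flow of a convex function $h$; see \cite{DW} for related discrete potentials.

\begin{prop}\label{energy}
Run Steps 1--3, and suppose that \eqref{slow} and \eqref{secant} hold for $2\le k\le N$. If $\alpha\le\sigma$ or $\Gamma_N\ge K_0\beta_N^2/\sigma$, then
\[
(\Gamma_N+\beta_N^2/\sigma)\,\rho_N\le K(1+\beta_1/\alpha)D_0.
\]
\end{prop}

\begin{proof}
Let $\psi(\beta)=\beta+\beta^2/\alpha$ and $T_k=K_0\psi(\beta_1)+\Gamma_k$, with $\Gamma_0=0$. By \eqref{slow}, $\psi(\beta_{k+1})-\psi(\beta_k)\le4c\beta_k\le\beta_k/K_0$. Induction gives
\begin{equation}\label{T}
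T_{k-1}\ge K_0\psi(\beta_k)=K_0\beta_k\,\frac{\alpha+\beta_k}{\alpha},\qquad1\le k\le N.
\end{equation}
Under either hypothesis, $T_N\ge K_0\max\{\beta_N,\beta_N^2/\sigma\}$. It therefore suffices to bound $T_N\rho_N$. For $N=1$, use Lemma~\ref{fejer}. For $N\ge2$, define
\[
E_k=T_k^2V_k+3K_1\Big(T_kG_k+\frac1{2\gamma}\nm{\lambda^k-\lambda^*}^2\Big),\qquad 2\le k\le N.
\]
Let $k\ge3$. Since $T_k=T_{k-1}+\beta_k$, inequality \eqref{G2} gives
\[
E_k-E_{k-1}\le T_{k-1}^2(V_k-V_{k-1})+(T_k^2-T_{k-1}^2)V_k+3K_1T_{k-1}(G_k-G_{k-1}).
\]
We have $T_k^2-T_{k-1}^2\le3\beta_kT_{k-1}$. Using \eqref{Vdec}, \eqref{T}, \eqref{Veq} and \eqref{G3}, we get
\[
E_k-E_{k-1}\le\beta_kT_{k-1}\Big(-\frac{K_0}{K_1}Z_k+3K_1(\nm{r_k}^2+Z_k)+3K_1(-\nm{r_k}^2+K_1Z_k)\Big)\le0.
\]
Hence $E_N\le E_2$. By \eqref{Veq}, \eqref{G1} and $\beta_N+\beta_N^2/\sigma\le2T_N/K_0$,
\[
E_N\ge\Big(\frac1{K_1}-\frac{3K_1}{K_0}\Big)T_N^2\rho_N^2\ge\frac{T_N^2\rho_N^2}{2K_1}.
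\]
Finally, apply the first part of Lemma~\ref{fejer} for $k=1,2$. It gives $V_2\le K(\rho_1^2+\rho_2^2)\le KD_0^2/\beta_1^2$, $G_2\le KD_0^2/\beta_1$ and $\nm{\lambda^2-\lambda^*}\le KD_0$. Since $T_2\le K\beta_1(1+\beta_1/\alpha)$, we obtain $E_2\le K(1+\beta_1/\alpha)^2D_0^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Proposition~\ref{energy} with $\alpha=\sigma$ gives $\rho_k\le K\Delta/\Gamma_k$ and $(\beta_k+\beta_k^2/\sigma)\rho_k\le K\Delta$. The bound on $\Res_k$ follows from \eqref{res}, applied to the original problem. By \eqref{G1} and Lemma~\ref{fejer},
\[
0\le\cL(x^k,\lambda^*)-\F^*=-G_k-\ip{w_k-\lambda^*}{r_k}
\le\tfrac12(\beta_k+\beta_k^2/\sigma)\rho_k^2+KD_0\rho_k\le K\Delta\rho_k.
\]
The last claim follows from $\F(x^k)=\cL(x^k,\lambda^*)-\ip{\lambda^*}{r_k}$.
\end{proof}

In particular, ADMM with any fixed penalty, however large, has last-iterate KKT residual and objective error $O(1/k)$.

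\begin{rem}\label{explicit}
The value of $c$ produced by this proof is small, and we have not optimized it. Suppose that $\gamma=1$ and $\beta_k\ge\alpha$ for all $k$; the latter holds for both strategies of Section~\ref{sec-str}. Then Proposition~\ref{energy} and its consequences hold with $c=\frac1{10}$. See Appendix~\ref{app-explicit}.
\end{rem}

\subsection{Lower bounds}
All instances in this subsection have $Q=0$, $\sigma=\frac12$, $\Omega=\sqrt2$ and a unique KKT point. We write $R=\nm{\lambda^0-\lambda^*}+\nm{z^0-z^*}>0$. The penalties are arbitrary positive numbers and need not obey Step 4. The first instance below is the usual chain construction, split into two blocks as in \cite{WS}.

\begin{theo}\label{lower}
Let $N\ge1$.
\begin{enumerate}
\item[(i)] There is an instance on which every choice of penalties, adaptive or not, gives
\[
\min_{k\le N}\Res_k\ge\frac{R}{8(N+1)^2}.
\]
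\item[(ii)] For any prescribed $\beta_1,\dots,\beta_N$, there is an instance with $y,z\in\R$ on which
\[
\Res_N\ge\frac{(1+\beta_N)R}{12(1+\Gamma_N)}.
\]
\end{enumerate}
\end{theo}

\begin{proof}
(i) Let $m=2N+2$, and let $\mathbf e_1,\dots,\mathbf e_m$ be the unit vectors of $\R^m$. Put $a_i=\mathbf e_i-\mathbf e_{i+1}$ for $i<m$, and $a_m=\mathbf e_m$. Take
\[
B=[a_1,a_3,\dots,a_{m-1}],\quad C=[a_2,a_4,\dots,a_m],\quad b=\mathbf e_1,\quad f=g=\tfrac12\nm\cdot^2,
\]
and start from zero. Let $x_i$ denote the coordinate that multiplies $a_i$. The KKT point is $x_i^*=1$, $\lambda_i^*=-(m+1-i)$, so $R\le2m^{3/2}$.

Each of $B$ and $C$ has orthogonal columns, so both subproblems are separable. For odd $i$, $x^k_i$ is a multiple of $\ip{a_i}{\lambda^{k-1}+\beta_k(Cz^{k-1}-b)}$. For even $i$, it is a multiple of $\ip{a_i}{\lambda^{k-1}+\beta_k(By^k-b)}$. By induction, $x_i^k=0$ for $i>2k$ and $\lambda^k_i=0$ for $i>2k+1$. For $k\le N$, the entries of $r_k$ therefore sum to $x_m^k-1=-1$. Hence $\nm{r_k}\ge m^{-1/2}\ge R/(2m^2)$.

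(ii) Let $f=0$. Let $g(z)=z^2/2$ for $z\le1$ and $g(z)=+\infty$ otherwise. Take $B=(0,-1)^\top$, $C=(1,1)^\top$ and $b=0$. The KKT point is the origin. Start from $z^0=1$ and $\lambda^0=(-1-\gamma\Gamma_{N-1},0)$, so that $R\le2(1+\Gamma_N)$.

If $z^{k-1}=1$ and $\lambda^{k-1}=(-a,0)$, then
\[
y^k=1,\qquad z^k=\min\Big\{1,\frac{a+\beta_k}{1+2\beta_k}\Big\}.
\]
When $a\ge1+\beta_k$, this gives $z^k=1$ and $\lambda^k=(-a+\gamma\beta_k,0)$. By induction this case occurs for every $k<N$, since then $a=1+\gamma(\Gamma_{N-1}-\Gamma_{k-1})\ge1+\beta_k$. At $k=N$ we have $a=1$, so
\[
\nm{r_N}\ge z^N=\frac{1+\beta_N}{1+2\beta_N}\ge\frac12,\qquad
\dist(0,\partial f(y^N)+B^\top\lambda^N)=\frac{\gamma\beta_N^2}{1+2\beta_N}.
\]
The first quantity is at least $(1+\beta_N)/6$ if $\beta_N\le2$, and the second is at least $(1+\beta_N)/6$ if $\beta_N\ge2$.
\end{proof}

Thus, for every prescribed sequence that obeys Step 4 and starts at $\beta_1=\sigma=\frac12$, the residual bound of Theorem~\ref{main} is exact up to a factor depending only on $\gamma$. The next corollary shows that a prescribed penalty must decrease to achieve $O(1/N^2)$, and that it cannot achieve this rate at every index.

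\begin{coro}\label{cor}
Let $\{\beta_k\}$ be prescribed in advance.
\begin{enumerate}
\item[(a)] If it is nondecreasing, then for each $N$ there is an instance with $\Res_N\ge R/(12N)$, and an instance with $\min_{k\le N}\Res_k\ge R/(24N^{3/2})$.
\item[(b)] In any case, for infinitely many $N$ there is an instance with $\Res_N\ge R/(36N)$.
\end{enumerate}
\end{coro}

\begin{proof}
(a) The first claim follows from $\Gamma_N\le N\beta_N$. For the second, take the instances of Theorem~\ref{lower}(ii) for the horizons $1,\dots,N$. In each one, rescale the starting point and the bound on $z$ by a common factor so that $R=1$. Their Cartesian product has $R\le2\sqrt N$ and $\Res_k\ge1/(12k)$ for all $k\le N$.

(b) Otherwise $3N(1+\beta_N)\le1+\Gamma_N$ for all large $N$. Then $(1-\frac1{3N})(1+\Gamma_N)\le1+\Gamma_{N-1}$, so $\Gamma_N=O(N^{1/3})$. This contradicts $1+\Gamma_N\ge3N$.
\end{proof}

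\section{Strategies for updating the penalty}\label{sec-str}
An \emph{$(\alpha,n)$-cycle} consists of $2n$ iterations of Steps 1--3 with the penalties
\[
\alpha\big(1+c\min\{i-1,\,2n-i\}\big),\qquad i=1,\dots,2n.
\]
These penalties start and end at $\alpha$ and satisfy \eqref{slow}. Their sum is $\alpha(2n+cn(n-1))\ge c\alpha n^2$.

\subsection{KKT residual of $O(1/k^2)$}
Algorithm~\ref{alg2} doubles the cycle length whenever a cycle fails to halve the best recorded residual. Tests of this kind are familiar from restarted gradient methods \cite{FQ}. Here the iterates are never reset, so Algorithm~\ref{alg2} is a particular run of Algorithm~\ref{alg1} with $\beta_1=\sigma$.

\begin{algorithm}[h]
\caption{IADMM with self-adaptive cycles}\label{alg2}
\begin{algorithmic}
\STATE {\bf Initialization}: Choose $z^0$, $\lambda^0$. Set $n=1$ and $\hat\rho=+\infty$.
\LOOP
\STATE 1. Run a $(\sigma,n)$-cycle from the current point. Let $\rho$ be the last value of $\rho_k$.
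\STATE 2. If $\rho>\hat\rho/2$, set $n\leftarrow2n$.
\STATE 3. Set $\hat\rho\leftarrow\min\{\hat\rho,\rho\}$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theo}\label{opt}
A single $(\sigma,n)$-cycle of length $N=2n$ ends with
\[
\Res_N\le \frac{K(\sigma^{-1}+\Omega)D_0}{N^2}.
\]
Algorithm~\ref{alg2}, which needs no horizon, satisfies for every $k\ge1$
\[
\min_{i\le k}\Res_i\le\frac{K(\sigma^{-1}+\Omega)D_0}{k^2}.
\]
\end{theo}

\begin{proof}
Theorem~\ref{main} allows any starting point. Hence a $(\sigma,n)$-cycle that starts from iterate $j$ ends with
\begin{equation}\label{cycle}
\rho_{j+2n}\le\frac{KD_j}{\sigma n^2}.
\end{equation}
The last penalty of the cycle is $\sigma$, so \eqref{res} gives the first claim.

By Lemma~\ref{fejer}, $D_j\le KD_0$. So every cycle of Algorithm~\ref{alg2} ends with $\rho\le a/n^2$, where $a=KD_0/\sigma$. Given $\varepsilon>0$, let $p\ge0$ be the least integer with $a\le4^p\varepsilon$. We count the iterations until a cycle ends with $\rho\le\varepsilon$. Only cycles with $n=2^\ell$, $\ell\le p$, can occur before this happens. The first cycle with $n=2^\ell$ ends with $\rho\le4^{p-\ell}\varepsilon$. Every cycle that leaves $n$ unchanged at least halves $\hat\rho$. Hence at most $2(p-\ell)+1$ cycles with $n=2^\ell$ are counted, and the number of iterations is at most
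\[
\sum_{\ell=0}^p\big(2(p-\ell)+1\big)2^{\ell+1}\le12\cdot2^p\le K\Big(1+\sqrt{D_0/(\sigma\varepsilon)}\Big).
\]
With \eqref{res}, this proves the second claim for $k\ge K$. For smaller $k$, use $\sigma\rho_1\le KD_0$ from Lemma~\ref{fejer}.
\end{proof}

By Theorem~\ref{lower}(i), no penalty rule has a better worst-case order.

\subsection{Nonergodic linear convergence}
Let $q(\lambda)=\inf_x\cL(x,\lambda)$ be the dual function. We now assume that, for some $\mu>0$,
\begin{equation}\label{qg}
\F^*-q(u_k)\ge\frac\mu2\dist(u_k,\Lambda^*)^2\qquad\text{for all }k\ge1.
\end{equation}
The sequence $\{u_k\}$ is bounded by Lemma~\ref{fejer}, so quadratic growth on bounded sets suffices. In the setting of \cite[Theorem 3.9]{TT}, where $\nabla g$ is $L_g$-Lipschitz and $C$ has full row rank, $-q$ is strongly convex and \eqref{qg} holds with $\mu=\lambda_{\min}(CC^\top)/L_g$.

\begin{theo}\label{linear}
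Suppose that \eqref{qg} holds for Algorithm~\ref{alg2}, and let $\kappa=1+1/(\sigma\mu)$. Then $\lambda^k$ converges to some $\lambda^\infty\in\Lambda^*$, and for every $k\ge1$,
\[
\nm{\lambda^k-\lambda^\infty}+\sigma\nm{z^k-z^*}_M+\beta_k\rho_k\le K\kappa D_0\exp\Big(-\frac{k}{K\sqrt\kappa}\Big).
\]
In particular, $\Res_k\to0$ R-linearly.
\end{theo}

\begin{proof}
Let $\bar D_j$ be the minimum of $D_j$ over $\lambda^*\in\Lambda^*$. We first show that, at the end $j$ of any cycle,
\begin{equation}\label{eb}
\bar D_j\le K\sigma\kappa\rho_j .
\end{equation}
Here $\beta_j=\beta_{j+1}=\sigma$. Let $\hat z$ minimize $g(z)+\ip{u_j}{Cz}$. By \eqref{optc} and strong monotonicity of $\partial g$,
\[
\sigma\nm{\hat z-z^j}_M^2\le\sigma\ip{M(z^j-z^{j-1})}{\hat z-z^j},
\]
so $\nm{\hat z-z^j}_M\le\rho_j$. The point $\hat x=(y^j,\hat z)$ minimizes $\cL(\cdot,u_j)$, and $\nm{\A\hat x-b}\le2\rho_j$. Let $\lambda^*$ be the projection of $u_j$ onto $\Lambda^*$, and put $t=\nm{u_j-\lambda^*}$. Then
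\[
\F^*+\frac\sigma2\nm{\hat z-z^*}_M^2\le\cL(\hat x,\lambda^*)\le q(u_j)+2t\rho_j\le\F^*-\frac\mu2t^2+2t\rho_j.
\]
Thus $t\le4\rho_j/\mu$ and $\sigma\nm{\hat z-z^*}_M\le2\sqrt{t\sigma\rho_j}\le t+\sigma\rho_j$. Since $\nm{\lambda^j-u_j}=\sigma\nm{\theta r_j+d_j}\le2\sigma\rho_j$, we obtain \eqref{eb}.

Consider a cycle other than the first, starting from iterate $i$. The current record is $\hat\rho=\rho_j$ for a cycle end $j\le i$. Lemma~\ref{fejer}, applied from $j$, gives $\bar D_i\le K\bar D_j\le K\sigma\kappa\hat\rho$. By \eqref{cycle}, the cycle ends with $\rho\le K\kappa\hat\rho/n^2$. Hence $n\le K\sqrt\kappa$ throughout the run.

The cycles that double $n$ have total length at most $K\sqrt\kappa$. Each other cycle has length at most $K\sqrt\kappa$ and at least halves $\hat\rho$. The first cycle ends with $\sigma\rho_2\le KD_0$. By \eqref{eb}, for each $k$ there is therefore an index $j<k$, either $0$ or a cycle end, with
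\[
\bar D_j\le K\kappa D_0\exp\big(-k/(K\sqrt\kappa)\big).
\]
By Lemma~\ref{fejer}, all multipliers from index $j$ on lie within $K\bar D_j$ of one point of $\Lambda^*$. So $\{\lambda^k\}$ is Cauchy, its limit $\lambda^\infty$ lies in $\Lambda^*$, and $D_j\le K\bar D_j$ for the choice $\lambda^*=\lambda^\infty$. Applying Lemma~\ref{fejer} from $j$ with this choice proves the estimate. The last claim follows from \eqref{res} and $\beta_k\ge\sigma$.
\end{proof}

For smooth $g$ and surjective $C$, the dependence on $\sqrt\kappa$ is that of the optimally tuned fixed penalty in \cite{GB}. That tuning uses $\mu$, whereas Algorithm~\ref{alg2} does not.

\subsection{Unknown strong convexity modulus}
Condition \eqref{secant} can be checked during the run, because \eqref{optc} gives $\xi^k$ explicitly. Secant quotients were used to choose ADMM penalties in \cite{XFG}. In Algorithm~\ref{alg3} they serve as a backtracking test, and neither $\sigma_g$ nor $\lambda_{\max}(M)$ is required.

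\begin{algorithm}[h]
\caption{Cycles with an estimated modulus}\label{alg3}
\begin{algorithmic}
\STATE {\bf Initialization}: Choose $z^0$, $\lambda^0$, $\alpha_0>0$ and $\varepsilon>0$. Set $\alpha=\alpha_0$ and $n=1$.
\LOOP
\STATE 1. Run an $(\alpha,n)$-cycle from $(z^0,\lambda^0)$.
\STATE 2. If \eqref{secant} fails for some $2\le k\le2n$, set $\alpha\leftarrow\alpha/4$. Otherwise, stop if $\rho_{2n}\le\varepsilon$.
\STATE 3. Set $n\leftarrow2n$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theo}\label{free}
Let $\alpha_*=\min\{\alpha_0,\sigma/4\}$, and define $D_0$ with $\beta_1=\alpha_0$. Algorithm~\ref{alg3} stops after at most
\[
K\Big(\frac{\alpha_0}{\alpha_*}+\sqrt{\frac{D_0}{\alpha_*\varepsilon}}\Big)
\]
ADMM iterations in total. Its last iterate has KKT residual at most $\max\{1,2\Omega\alpha_0\}\varepsilon$.
\end{theo}

\begin{proof}
Condition \eqref{secant} can fail only if $\alpha>\sigma$, so $\alpha_*\le\alpha\le\alpha_0$ throughout. The number $P=\alpha n^2$ is unchanged after a cycle that fails the test, and is multiplied by $4$ after any other nonterminal cycle. Since $\Gamma_{2n}\ge cP$ and $\beta_1=\beta_{2n}=\alpha$, Proposition~\ref{energy} shows that a cycle passing the test is terminal whenever
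\[
P\ge P_*:=K\max\{\alpha_0^2/\sigma,\ D_0/\varepsilon\}.
\]
Hence $\alpha_*n^2\le P\le\max\{\alpha_0,4P_*\}$ in every cycle. As $n$ doubles each time, the algorithm stops, and the total number of iterations is at most four times the final $n$. This gives the stated count. The residual bound is \eqref{res}.
\end{proof}

\section{Conclusion}\label{sec-conc}
For slowly varying penalties, the worst-case KKT residual of ADMM on semi-strongly convex problems has order $(1+\beta_k)/\Gamma_k$, and the objective error and primal infeasibility are $O(1/\Gamma_k)$ without averaging. Raising and then lowering the penalty gives the optimal $O(1/k^2)$ residual. We have not determined the largest admissible slope $c$ as a function of $\gamma$, and we have not studied the numerical performance of the strategies.

\appendix
\section{Proof details}
Recall that $Q=0$, and put $p_k=C(z^k-z^*)$. We first record four relations. Step 3 gives
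\begin{gather}
w_k-w_{k-1}=\beta_kr_k+\theta\beta_{k-1}r_{k-1}\qquad(k\ge2),\label{dw}\\
2\beta_k\ip{w_k-\lambda^*}{r_k}=\tfrac1\gamma\big(\nm{\lambda^k-\lambda^*}^2-\nm{\lambda^{k-1}-\lambda^*}^2\big)+(2-\gamma)\beta_k^2\nm{r_k}^2.\label{dl}
\end{gather}
Adding the subgradient inequalities for \eqref{optc} gives, for every $x$,
\begin{equation}\label{sub}
\cL(x,w_k)\ge\cL(x^k,w_k)+\beta_k\ip{d_k}{B(y-y^k)}+\tfrac\sigma2\nm{C(z-z^k)}^2.
\end{equation}
Take $x=x^*$ and use $B(y^*-y^k)=p_k-r_k$. Together with $\cL(x^k,\lambda^*)\ge\F^*+\frac\sigma2\nm{p_k}^2$, this yields
\begin{equation}\label{sand}
\beta_k\ip{d_k}{p_k-r_k}+\tfrac\sigma2\nm{p_k}^2\le G_k\le-\ip{w_k-\lambda^*}{r_k}-\tfrac\sigma2\nm{p_k}^2.
\end{equation}

\subsection{Proof of Lemma~\ref{fejer}}
Multiply \eqref{sand} by $2\beta_k$ and use $2\ip{d_k}{p_k}=\nm{p_k}^2-\nm{p_{k-1}}^2+\nm{d_k}^2$. We get
\begin{equation}\label{one}
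2\beta_k\ip{w_k-\lambda^*}{r_k}+(\beta_k^2+2\sigma\beta_k)\nm{p_k}^2\le\beta_k^2\nm{p_{k-1}}^2+\beta_k^2\big(2\ip{d_k}{r_k}-\nm{d_k}^2\big).
\end{equation}
The first term equals $\nm{w_k-\lambda^*}^2-\nm{\lambda^{k-1}-\lambda^*}^2+\beta_k^2\nm{r_k}^2$. Hence
\[
\nm{w_k-\lambda^*}^2+\beta_k^2\nm{p_k}^2\le D_{k-1}^2.
\]
The first claim follows because $\beta_kr_k=w_k-\lambda^{k-1}$, $d_k=p_k-p_{k-1}$, $u_k=w_k-\beta_kd_k$ and $\lambda^k=w_k+\theta\beta_kr_k$.

For $k\ge2$, monotonicity of $\partial g$ and \eqref{dw} give $\ip{d_k}{\beta_kr_k+\theta\beta_{k-1}r_{k-1}}\le0$. So the last term of \eqref{one} is at most
\[
-2\theta\beta_k\beta_{k-1}\ip{d_k}{r_{k-1}}-\beta_k^2\nm{d_k}^2\le\theta^2\beta_{k-1}^2\nm{r_{k-1}}^2.
\]
Since $\theta^2=2-\gamma-\delta$, relations \eqref{dl} and \eqref{one} show that
\[
\Phi_k=\tfrac1\gamma\nm{\lambda^k-\lambda^*}^2+\beta_{k+1}^2\nm{p_k}^2+(2-\gamma)\beta_k^2\nm{r_k}^2,\qquad k\ge1,
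\]
is nonincreasing when $\beta_{k+1}^2\le\beta_k^2+2\sigma\beta_k$. Thus $D_k^2\le\gamma\Phi_1\le KD_0^2$, and the second claim follows from the first.\qed

\subsection{Proof of Lemma~\ref{mono}}
In this proof, all constants depend only on $\gamma$ and are independent of $c\le\frac1{10}$. We drop the index $k$ and mark the index $k-1$ by a prime. Relations involving the index $k-2$ are used only for $k\ge3$. Define
\begin{gather*}
h=r+\theta r'-d+d'=\gamma r'+e,\qquad \omega=\frac{\alpha}{\alpha+\beta},\\
H=-\ip{d}{r+\theta r'},\qquad F=-\ip vh,\qquad J=-\ip{v+v'}{h+h'}.
\end{gather*}
For a constant penalty, $H$, $F$ and $J$ are nonnegative. This expresses monotonicity of $\partial g$ over one step, and of $\partial f$ over one and two steps.

\medskip\noindent{\bf Step 1: the effect of a varying penalty.} We claim that
\begin{equation}\label{pert}
H\ge\tfrac\omega2\nm d^2-Kc\omega Z,\qquad F\ge-Kc\omega Z,\qquad J\ge-Kc\omega(Z+Z').
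\end{equation}
It is essential that $\nm r^2$ does not appear in these errors. Let $\ell=(\beta+\theta\beta')/\gamma$, which lies between $\beta$ and $\beta'$. By \eqref{slow}, $|\beta-\beta'|\le2c\omega'\beta'$ and $\omega'\le2\omega$. Hence $\beta/\ell$, $\beta'/\ell$ and $\ell'/\ell$ are all $1+O(c\omega)$. By \eqref{dw},
\[
w-w'=\gamma\ell r'+\beta s,\qquad u-u'=\gamma\ell r'+\beta v+\beta'd'.
\]
Dividing by $\ell$ gives
\[
\frac{w-w'}{\ell}=r+\theta r'+O(c\omega\sqrt Z),\qquad\frac{u-u'}{\ell}=h+O(c\omega\sqrt Z).
\]
Condition \eqref{secant} says that $-\ip{d}{w-w'}\ge\alpha\nm d^2$, and $\alpha/\ell\ge\omega/2$. Monotonicity of $\partial f$ gives $-\ip v{u-u'}\ge0$. This proves the first two inequalities in \eqref{pert}. Next,
\[
\frac{2(u_k-u_{k-2})}{\ell+\ell'}=h+h'+\frac{\ell-\ell'}{\ell+\ell'}(h-h')+O\big(c\omega\sqrt{Z+Z'}\big),
\]
and $h-h'=\gamma s'+e-e'=O(\sqrt{Z+Z'})$. The third inequality now follows from the monotonicity relation $-\ip{v+v'}{u_k-u_{k-2}}\ge0$.

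\medskip\noindent{\bf Step 2: algebraic identities.} Let $W=\gamma\nm r^2+\nm d^2$. Since $v=s-d$,
\[
-H-F=\ip{s}{r+\theta r'}-\ip{s}{d-d'}+\ip{d}{d-d'}.
\]
Expanding the inner products and using $e=s-(d-d')$, we obtain
\begin{equation}\label{dW}
W-W'=-2H-2F+\theta\nm s^2-\nm e^2.
\end{equation}
Put $S=2F+2F'-J=-\ip{v-v'}{h-h'}$. As $v-v'=e-s'$,
\[
S=\ip{s'-e}{\gamma s'+e-e'}=\tfrac{\gamma+1}2\big(\nm{s'}^2-\nm e^2\big)+\tfrac\theta2\nm{s'-e}^2-\ip{s'-e}{e'}.
\]
This has two consequences:
\begin{equation}\label{S}
\theta(\gamma+1)\big(\nm{s'}^2-\nm e^2\big)\le2\theta S+\nm{e'}^2,\qquad
\nm{s'}^2\le2S+4\nm e^2+2\nm{e'}^2.
\end{equation}
The first follows from $\nm{\theta(s'-e)-e'}^2\ge0$. The second follows from $2\ip{s'-e}{e'}\le\nm{s'}^2+\nm e^2+2\nm{e'}^2$ and $1\le\gamma\le2$.

Now define
\[
U=W+F-\theta\nm s^2+(2-\gamma)\nm e^2.
\]
By \eqref{dW} and the first inequality in \eqref{S},
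\begin{align}
U-U'&=-2H-F-F'+\theta\big(\nm{s'}^2-\nm e^2\big)-(2-\gamma)\nm{e'}^2\notag\\
&\le-2H-a_1(F+F')-\frac{2\theta}{\gamma+1}J-a_2\nm{e'}^2,\label{dU}
\end{align}
where $a_1=\frac{5-3\gamma}{\gamma+1}$ and $a_2=\frac{\delta}{\gamma+1}$. Both are positive, since $\gamma<\frac{1+\sqrt5}2<\frac53$.

\medskip\noindent{\bf Step 3: positivity.} We have $s=v+d$ and $F=\ip{v}{\gamma(v+d-r)-e}$, so $U$ is a quadratic form in $(r,d,v,e)$. If $\gamma>1$, expansion gives
\[
U-\frac{2-\gamma}{\gamma}F=\gamma\Big\|r-\frac{\theta v}\gamma\Big\|^2+(2-\gamma)\nm d^2+(2-\gamma)\Big\|e-\frac{\theta v}{\gamma(2-\gamma)}\Big\|^2+\frac{\theta\delta\nm v^2}{\gamma^2(2-\gamma)}.
\]
If $\gamma=1$, then
\[
U=\nm{r-v/2}^2+\nm{d+v/2}^2+\nm{e-v/2}^2+\tfrac14\nm v^2.
\]
Both right sides are positive definite. By \eqref{pert}, there is $a_3>0$, depending only on $\gamma$, with
\begin{equation}\label{Upos}
U\ge a_3(\nm r^2+Z)-KcZ.
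\end{equation}

\medskip\noindent{\bf Step 4: conclusion.} Let $\zeta=\min\{a_1/8,\ a_2/14,\ a_3/18\}$ and
\[
V=U-\zeta\big(\nm s^2+9\nm e^2\big).
\]
By \eqref{Upos}, the lower bound in \eqref{Veq} holds for small $c$. The upper bound holds because $V$ is a fixed quadratic form. The second inequality in \eqref{S} gives
\[
0\le\zeta\big(8(F+F')-4J+8\nm e^2+4\nm{e'}^2-2\nm{s'}^2\big).
\]
Adding this to \eqref{dU}, we get
\begin{align*}
V-V'\le{}&-2H-(a_1-8\zeta)(F+F')-\Big(\frac{2\theta}{\gamma+1}+4\zeta\Big)J\\
&-\zeta\big(\nm s^2+\nm e^2+\nm{s'}^2\big)-(a_2-13\zeta)\nm{e'}^2.
\end{align*}
By \eqref{pert} and $\omega'\le2\omega$,
\[
V-V'\le-\omega\nm d^2-\zeta\big(\nm s^2+\nm e^2+\nm{s'}^2+\nm{e'}^2\big)+Kc\omega(Z+Z').
\]
Since $d'=d+e-s$ and $\omega\le1$, the first two terms sum to at most $-a_4\omega(Z+Z')$, where $a_4>0$ depends only on $\gamma$. Choosing $c_1$ so small that also $Kc_1\le a_4/2$ proves \eqref{Vdec}.\qed

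\subsection{Proof of Lemma~\ref{gap}}
Minimizing the left side of \eqref{sand} over $p_k$ gives
\[
G_k\ge-\beta_k\nm{d_k}\nm{r_k}-\frac{\beta_k^2}{2\sigma}\nm{d_k}^2.
\]
Together with the right side of \eqref{sand}, this proves \eqref{G1}. Inequality \eqref{G2} follows from \eqref{G1} and \eqref{dl}.

Apply \eqref{sub} at index $k-1$ with $x=x^k$, and use $\cL(x^k,w_k)=\cL(x^k,w_{k-1})+\ip{w_k-w_{k-1}}{r_k}$. By \eqref{dw},
\begin{equation}\label{dG}
G_k-G_{k-1}\le-\beta_k\nm{r_k}^2-\theta\beta_{k-1}\ip{r_{k-1}}{r_k}-\beta_{k-1}\ip{d_{k-1}}{v_k}.
\end{equation}
We have $-\ip{r_{k-1}}{r_k}\le\nm{s_k}^2/4$, $|\ip{d_{k-1}}{v_k}|\le KZ_k$ and $\beta_{k-1}\le2\beta_k$. This proves \eqref{G3}.\qed

\subsection{Proof of Remark~\ref{explicit}}\label{app-explicit}
Let $\gamma=1$, $c=\frac1{10}$ and $\beta_k\ge\alpha$. Put $T_k=4\beta_1^2/\alpha+\Gamma_k$. Since $4(2c+c^2)\le1$, induction gives $T_{k-1}\ge4\beta_k^2/\alpha$. For $k\ge1$, define
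\[
E_k=T_k^2\nm{r_k}^2+T_{k-1}^2(1+2\alpha/\beta_k)\nm{d_k}^2+2T_kG_k+\nm{\lambda^k-\lambda^*}^2.
\]
For $k\ge2$, let $\tilde d=(\beta_{k-1}/\beta_k)d_{k-1}$ and $\tilde e=v_k+\tilde d$. Then $w_k-w_{k-1}=\beta_kr_k$ and $u_k-u_{k-1}=\beta_k(r_k-d_k+\tilde d)$. Use the identity \eqref{dW} with $\tilde d$ in place of $d'$. By \eqref{secant} and monotonicity of $\partial f$, it gives
\[
\nm{r_k}^2+(1+2\alpha/\beta_k)\nm{d_k}^2\le\nm{r_{k-1}}^2+\nm{\tilde d}^2-\nm{\tilde e}^2.
\]
Inequality \eqref{dG} reads $G_k-G_{k-1}\le-\beta_k\nm{r_k}^2+\beta_k\ip{\tilde d}{\tilde d-\tilde e}$. Multiply these two inequalities by $T_{k-1}^2$ and $2T_{k-1}$, respectively, and add \eqref{G2}. The result is
\[
E_k-E_{k-1}\le\Big(\frac{T_k^2\beta_{k-1}^2}{\beta_k^2}-T_{k-2}^2\Big(1+\frac{2\alpha}{\beta_{k-1}}\Big)\Big)\nm{d_{k-1}}^2-\nm{T_{k-1}\tilde e+\beta_k\tilde d}^2.
\]
With $t=\alpha/\beta_{k-1}\in(0,1]$, we have
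\[
\frac{T_k\beta_{k-1}}{T_{k-2}\beta_k}\le\frac{1+t/4}{1-t/10}+\frac t4\le\sqrt{1+2t}.
\]
The last inequality holds at $t=0$ and $t=1$, and hence in between, because its left side is convex and its right side is concave. So $E_N\le E_1$, and $E_1\le K(\beta_1/\alpha)^2D_0^2$ by Lemma~\ref{fejer} and \eqref{G1}.

Finally, $T_N/T_{N-1}\le1+\alpha/(4\beta_N)\le\sqrt{1+2\alpha/\beta_N}$. Under either hypothesis of Proposition~\ref{energy}, we also have $\beta_N+\beta_N^2/\sigma\le T_N/2$. Thus \eqref{G1} gives $E_N\ge T_N^2\rho_N^2/2$, which proves the claim.\qed

\end{document}
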